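\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cvar}{\mathrm{CVaR}}
\newcommand{\tO}{\tilde O}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\uV}{\underline{V}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Band}{\mathtt{Band}}
\newcommand{\Cover}{\mathtt{Cover}}
\newcommand{\alg}{\mathtt{ICVaR\mbox{-}Lin}}
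\newcommand{\algg}{\mathtt{Risk\mbox{-}Elim}}
\allowdisplaybreaks

\title{Minimax-Optimal Risk-Sensitive Reinforcement Learning in Linear MDPs: Iterated CVaR and General Coherent Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic Reinforcement Learning (RL) under the Iterated CVaR criterion in linear and kernel MDPs, with arbitrary states, finitely many actions and no simulator. Risk-sensitive Bellman backups are not linear in the features, and to our knowledge no regret bound was available for this model. We give a polynomial-time algorithm with regret $\tO(\sqrt{dH^3K/\alpha^{H-1}}+dH^9/\alpha^H)$, where $d$ is the feature dimension, $H$ the horizon, $K$ the number of episodes and $\alpha\in(0,1]$ the risk level. A lower bound matches the leading term in all four parameters, up to logarithms. We obtain the corresponding results for Best Policy Identification, and in kernel MDPs the information gain replaces $d$. We then determine the minimax regret of linear MDPs under \emph{every} iterated law-invariant coherent risk measure, up to factors polynomial in $H$ and logarithms. It is governed by one scalar function, which records how much the criterion can amplify a rare event. The proofs rest on variance-adaptive confidence bands for distribution functions, a multiplicative exploration rule, and a soft form of action elimination.
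\end{abstract}

\section{Introduction}

Risk-sensitive Reinforcement Learning (RL) asks an agent to guard against bad outcomes in an unknown environment. \citet{du} proposed Iterated CVaR RL, where each Bellman backup averages only the worst $\alpha$-fraction of successor values. For tabular Markov Decision Processes (MDPs) with $S$ states and $A$ actions, they proved a worst-case regret bound $\tO(S\sqrt{AH^3K/\alpha^{H+1}})$ and a lower bound $\Omega(\sqrt{AK/\alpha^{H-1}})$. They asked whether this gap can be closed, whether one algorithm can be optimal for both $\alpha<1$ and $\alpha=1$, and whether the theory extends to function approximation.

The last question matters most for applications such as driving and treatment planning, where states cannot be enumerated. The basic model for such problems is the linear MDP \citep{jin}. It assumes that conditional expectations are linear in known features, and leaves the next-state distributions otherwise unrestricted. Existing results for iterated risk need other assumptions: a parametric model of the entire transition kernel \citep{chen}, or repeated samples from the same state-action pair \citep{lam,rusz}.

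Linear MDPs pose three difficulties. (i) A CVaR backup depends on a whole distribution function, so value functions are not described by $d$ parameters and the usual covering argument is expensive. (ii) The optimal dependence on $\alpha$ comes from the low variance of tail events. But the tail starts at a different threshold for each state-action pair, and regression mixes data from different pairs. (iii) The agent has to visit rare states, while the criterion magnifies the loss from exploring in those states.

We answer the three questions together. Our contributions are as follows.
\begin{itemize}
\item We give a polynomial-time algorithm $\alg$ with leading regret term $\tO(\sqrt{dH^3K/\alpha^{H-1}})$, and prove that this is minimax optimal up to logarithms for every $\alpha\in(0,1]$ (Theorems~\ref{thm:ub} and~\ref{thm:lb}). The upper bound extends to kernel MDPs.
\item We show that the same algorithm has optimal leading sample complexity for Best Policy Identification (Theorem~\ref{thm:bpi}).
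\item We determine the minimax regret of linear MDPs for every iterated law-invariant coherent risk measure, up to factors polynomial in $H$ and logarithms (Theorems~\ref{thm:gub} and~\ref{thm:glb}). This includes robust MDPs with $\chi^2$ or KL balls around each transition, and Worst Path RL.
\end{itemize}
Complete proofs are in the Appendix.

\section{Related Work}

\textbf{Iterated Risk in Tabular MDPs.}
After \citet{du}, \citet{xu} and \citet{liang} proved regret bounds for wider classes of iterated risk measures. \citet{deng} and \citet{mort} assume a generative model. Coherent risk is dual to robustness, and \citet{he25} and \citet{ghosh} study online robust RL with divergence balls. CVaR of the \emph{total} reward \citep{wang,zhao} is a different criterion, with one threshold for the entire episode.

\textbf{Iterated Risk with Function Approximation.}
The closest work is \citet{chen}. For linear \emph{mixture} MDPs they prove regret $\tO(\sqrt{(d^2H^4+dH^6)K/\alpha^{H+1}})$. Their result for general classes depends on a covering number of transition kernels, which grows with the number of states in a linear MDP. \citet{lam} treat coherent risk with a simulator. \citet{rusz} assume that the risk backup itself is linear in the features, and draw several successors at each visit.

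\textbf{Risk-neutral Linear and Kernel MDPs.}
\citet{he23} and \citet{voql} obtain the leading term $\tO(d\sqrt{H^3K})$, which is optimal when exponentially many actions are allowed. Our bounds scale with $\sqrt d$ and a power of $\log A$. \citet{vakili} posed order-optimal regret in kernel MDPs as an open problem, and \citet{hu} study minimax regret for Sobolev kernels.

\textbf{Techniques.}
We borrow several ideas. Independent samples yield $\sqrt d$ rates in bandits \citep{auer}, and \citet{zhang} group data by variance. Our multiplicative update has the form used in optimal design \citep{silvey} and in expectation-maximization for RL \citep{dayan}. Monotone reference values come from \citet{sidford}, the total variance argument from \citet{azar}, and action elimination from \citet{evendar}. The density bound $\alpha^{-(h-1)}$ and the rare chain in the lower bound are due to \citet{du}. We combine that chain with the waiting state of \citet{domingues}.

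\section{Problem Formulation}

\textbf{Linear and Kernel MDPs.}
An episodic MDP has a measurable state space $\cS$, an action set $\cA$ of size $A\ge2$, a horizon $H\ge2$ and a fixed initial state $s_1$. Write $x=(s,a)$. The rewards $r_h(x)\in[0,1]$, $h\le H$, are known. The transitions $p_h(\cdot|x)$, $h<H$, are unknown. Let $P_hf(x)=\int f\,dp_h(\cdot|x)$. All functions are measurable.

\begin{assumption}\label{ass}
We know a number $B\ge1$ and a feature map $\phi$ into a separable Hilbert space, with $\|\phi(x)\|\le1$. For every $h<H$ and $f:\cS\to[0,1]$ there is a vector $\mu$ with $\|\mu\|\le B$ and $P_hf=\langle\phi,\mu\rangle$.
\end{assumption}
We say \emph{linear MDP} when the space is $\mathbb R^d$, and \emph{kernel MDP} in general. A tabular MDP has $d=SA$ and $B=\sqrt d$.

\textbf{Conditional Value-at-Risk (CVaR).}
Let $V:\cS\to[0,H]$ have distribution function $F$ under $p_h(\cdot|x)$. We use the two standard formulas
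\begin{equation}\label{eq:cvar}
\cvar_hV(x)=\int_0^H\big(1-F(\theta)/\alpha\big)^+d\theta=\min_{q\le p_h(\cdot|x)/\alpha}\int V\,dq ,
\end{equation}
where $q$ ranges over probability measures.

\textbf{Iterated CVaR RL.}
A policy $\pi$ chooses $a_h$ as a deterministic function of $s_1,\dots,s_h$. Its value, a function of this history, is given by $V^\pi_H=r_H(x_H)$ and $V^\pi_h=r_h(x_h)+\cvar_hV^\pi_{h+1}(x_h)$. By monotonicity of CVaR, a Markov policy $\pi^*$ is optimal if it is greedy for
\[
Q^*_H=r_H,\qquad Q^*_h=r_h+\cvar_hV^*_{h+1},\qquad V^*_h(s)=\max_aQ^*_h(s,a).
\]
Before episode $k$, the agent draws a policy $\pi^k$, possibly at random. It then observes one trajectory. In Regret Minimization (RM) its loss is
\[
\cR(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).
\]
Thus the agent's randomness is never averaged inside a CVaR. In Best Policy Identification (BPI), the agent must output a policy with value at least $V^*_1(s_1)-\eps$, with probability at least $1-\delta$. The notation $\tO$ hides powers of $\log(KHAB/\delta)$.

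\section{Iterated CVaR RL with Regret Minimization}

\subsection{Algorithm $\alg$ and Regret Upper Bound}

Let $\iota=\lceil C_0\log(KHA/\delta)\rceil$ for a large absolute constant $C_0$, and let $T=\lceil H\log_2A\rceil$. Let $\tau$ be the largest power of two not exceeding $\alpha^{H+1}/H^{12}$, and put $\lambda=\tau/(TB^2)$. Let $\gamma\ge1$ be a known bound on the information gain, and define $\zeta$ from it:
\[
\gamma\ge\sup_{x_1,\dots,x_K}\log\det\big(I+\lambda^{-1}[\langle\phi(x_i),\phi(x_j)\rangle]_{i,j}\big),\qquad \zeta=\sqrt{8\tau\gamma/K}.
\]
In a linear MDP we take $\gamma=1+d\log(1+K/\lambda)$. The algorithm uses two subroutines.

\textbf{Confidence bands.}
$\Band(\xi)$ takes an accuracy $\xi\le1$, a step $h$ and a chain of functions $0\le f_1\le\dots\le f_N\le1$, with $N\le HK$. It receives independent samples, one per episode. A sample is either empty or a pair $(x,s')$ with $s'\sim p_h(\cdot|x)$. Let $\nu$ be the sub-probability law of $x$.

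The procedure assigns \emph{ranks}: $\kappa_j(x)\ge k$ is meant to certify that $P_hf_k(x)\le2^{-j}$. Start with $\kappa_0\equiv N$ and $m=\lceil\iota^3\gamma/\xi\rceil$. At each level $j=0,\dots,\log_2(1/\tau)$, draw $\iota+1$ fresh batches of $\iota m$ samples, and call the last batch \emph{spare}. Given a query $x$ and a batch, keep the samples with $\kappa_j(x_i)\ge\kappa_j(x)$ and compute
\begin{equation}\label{eq:ridge}
\Lambda=\lambda I+\sum_i\phi(x_i)\phi(x_i)^\top,\qquad \lev=\|\phi(x)\|_{\Lambda^{-1}}^2,\qquad y_k=\phi(x)^\top\Lambda^{-1}\sum_i\phi(x_i)f_k(s_i').
\end{equation}
Let $\lev_j(x)$ be the largest value of $\lev$ over the batches, and put $\sigma_{(j)}(x)=4\sqrt{2^{-j}\lev_j(x)}$. Let $\hat p_{j,k}(x)$ be a median of $y_k$ over the non-spare batches. Set
\[
\kappa_{j+1}(x)=\max\{k\le\kappa_j(x):\hat p_{j,k}(x)+\sigma_{(j)}(x)\le2^{-j-1}\},\qquad\max\emptyset=0 .
\]
For each $(k,x)$, take the last level $j$ with $k\le\kappa_j(x)$. Return the estimate $\hat p_k=\hat p_{j,k}$, the radius $\sigma_k=\sigma_{(j)}$, and the value $Y_k$ of $y_k$ in the spare batch of that level.

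We repeat this on the same batches for the chain $1-f_N\le\dots\le1-f_1$, and convert the results into estimates of $P_hf_k$. For each $(k,x)$ we keep the answer with the smaller radius. Finally we return $b(x)=64\max_j\lev_j(x)$, maximized over both runs. It plays the role of an inverse visit count.

The variant $\Band^+(\xi)$ runs $\Band(\frac18\min\{\xi,\xi^2/\tau\})$ and returns $b^+=\min\{1,b+\sqrt{\tau b}\}$ in place of $b$.

\textbf{Exploration.}
$\Cover$ (Algorithm~\ref{alg:cover}) takes costs $c_h(x)\in[0,\infty]$ and a fallback policy $\hat\pi$. Round $t$ has proposal distributions $\pi_{t,h}(\cdot|s)$, and all its episodes use the following \emph{behavior policy}.

Before the episode, draw a budget $\Theta\sim\mathrm{Exp}(1)$ and an independent uniform seed for each step. At step $h<H$, use the seed to propose $a\sim\pi_{t,h}(\cdot|s_h)$. Accept and play it if the total cost of the proposals so far, including this one, is at most $\Theta$. From the first rejection onward, and always at step $H$, follow $\hat\pi$.

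Given the past and no earlier rejection, a proposal is accepted with probability $e^{-c_h(s_h,a)}$. The episode supplies the sample $(x_h,s_{h+1})$ if its first $h$ proposals were accepted, and an empty sample otherwise. Let $\nu_{t,h}$ be the resulting law of $x_h$. A \emph{probe} is a procedure that collects such episodes and reports uncertainty scores $g_{t,h}(x)\in[0,1]$. We write $\GM$ for the geometric mean over $t=1,\dots,T$, and $\clip_I$ for projection onto an interval $I$.

\begin{algorithm}[t]
\caption{$\Cover(c,\hat\pi,\xi,\text{probe})$}\label{alg:cover}
Let $\pi_{1,h}(\cdot|s)$ be uniform on the actions of finite cost\;
\For{$t=1,\dots,T$}{
Run the probe to obtain $g_{t,1},\dots,g_{t,H-1}$, and set $U_{t,H}=0$\;
\For{$h=H-1,\dots,1$}{
On fresh episodes, run $\Band^+(\xi/H^3)$ at step $h$ for the function $U_{t,h+1}/H$\;
$J_{t,h}=e^{-c_h}\big(g_{t,h}+\clip_{[0,H-1-h]}(H\hat p+H\sigma)\big)$\;
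$U_{t,h}(s)=\sum_a\pi_{t,h}(a|s)J_{t,h}(s,a)$\;
}
$\pi_{t+1,h}(a|s)=\pi_{t,h}(a|s)J_{t,h}(s,a)/U_{t,h}(s)$, with no change if $U_{t,h}(s)=0$\;
}
\Return $g_h=\GM(g_{t,h})$ and $U_h=2^{(H-h)/H}\GM(U_{t,h})$ for all $h$\;
\end{algorithm}

\textbf{The main algorithm.}
$\alg$ maintains pessimistic values $\uQ^\ell_h$, their maxima $\uV^\ell_h$ over actions, and a greedy policy $\hat\pi^\ell$. Values are rounded down to multiples of $1/K$, written $\lfloor\cdot\rfloor_K$. Thresholds $\theta\in[0,H)$ lie on the same grid, and functions of $\theta$ are extended as step functions.

Start with $\uQ^0=c^0=\tilde U^0=0$. Put $\eps_\ell=H2^{-\ell}$. Phase $\ell=1,2,\dots$ uses
\[
\xi_0=\frac{\alpha^{H-2}\eps_\ell}{600H},\qquad \xi_1=\frac{\alpha^H\eps_\ell}{1200H^3},\qquad M=\iota^8\Big(\frac1{\alpha\eps_\ell}+\frac1{\alpha^2}\Big),\qquad R=\uV^{\ell-1}.
\]
All its calls to $\Cover$ have costs $c^{\ell-1}$ and fallback $\hat\pi^{\ell-1}$. It has three steps, and the algorithm stops once $K$ episodes are used.
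\begin{enumerate}
\item \emph{Estimate the distribution of the reference $R$.} Call $\Cover$ with accuracy $\xi_0$. The probe runs $\Band(\xi_0/(2HM))$ for the chain $\ind\{R_{h+1}\le\theta\}$ at every $h<H$, sharing episodes among steps. It reports $g_{t,h}=\min\{1,Mb_{t,h}+\xi_0/(2H)\}$. Denote the output by $(g^{(0)},U^{(0)})$. For each $(h,x,\theta)$, pool the answers $(\hat p_t,\sigma_t,Y_t)$ of the $T$ rounds into
\begin{equation}\label{eq:pool}
\bar F^R=\min\Big\{1,\ \min_\sigma\frac1{|I_\sigma|}\Big(3\iota\sqrt T\sigma+\sum_{t\in I_\sigma}\clip_{[\hat p_t-2\sqrt T\sigma,\ \hat p_t+2\sqrt T\sigma]}(Y_t)\Big)\Big\}.
\end{equation}
Here $\sigma\in\{1,\frac12,\dots,2^{-\iota}\}$ and $I_\sigma=\{t:\sigma_t\le\sigma\}$, and empty sets $I_\sigma$ are skipped.

\item \emph{Back up the values.} Set $\uQ^\ell_H=\lfloor r_H\rfloor_K$. For $h=H-1,\dots,1$, call $\Cover$ with accuracy $\xi_1$. The probe runs $\Band^+(\xi_1)$ at step $h$ separately for each function $\ind\{R_{h+1}\le\theta<\uV^\ell_{h+1}\}$, sharing episodes among thresholds. It reports $g_{t,h}=\frac1H\int_0^Hb^+_{t,\theta}\,d\theta$, and zero at the other steps. Denote the output by $(g^{(h)},U^{(h)})$. At each $x$, use the round that minimizes $g_{t,h}(x)$ and set
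\begin{align*}
\bar F(\theta)&=\bar F^R(\theta)-(\hat p_\theta-\sigma_\theta)^++\zeta,\\
\uQ^\ell_h&=\max\Big\{\uQ^{\ell-1}_h,\ \min\Big\{H,\Big\lfloor r_h+\int_0^H(1-\bar F(\theta)/\alpha)^+d\theta\Big\rfloor_K\Big\}\Big\}.
\end{align*}

\item \emph{Raise the costs of apparently poor actions.} With $\Delta^\ell_h(s,a)=\uV^\ell_h(s)-\uQ^\ell_h(s,a)$, set
\begin{gather*}
\tilde U^\ell=\frac{\tilde U^{\ell-1}}4+12HU^{(0)}+\frac{27H^2}{\alpha^2}\sum_{i=1}^{H-1}U^{(i)},\\
W^\ell_h=2\eps_\ell+\alpha^{h+1-H}\tilde U^\ell_h,\qquad c^\ell_h=c^{\ell-1}_h+\frac{\Delta^\ell_h}{6\iota^2W^\ell_h}.
\end{gather*}
\end{enumerate}

These functions are evaluated only at visited states. We store the ranks and labels of all samples. An evaluation at $(h,s)$ then needs polynomially many ridge predictions at the pairs $(s,a)$, and no evaluation at another state. Given inner products of features, the number of arithmetic operations is polynomial in $K,H,A$ and $\iota$.

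\begin{theorem}[Regret Upper Bound]\label{thm:ub}
Under Assumption~\ref{ass}, for every $\alpha\in(0,1]$, with probability at least $1-\delta$, algorithm $\alg$ satisfies
\[
\cR(K)=\tO\bigg(\sqrt{\frac{\gamma H^3K}{\alpha^{H-1}}}+\frac{\gamma H^9}{\alpha^H}\bigg).
\]
In a linear MDP, the bound holds with $d$ in place of $\gamma$.
\end{theorem}

\textbf{Remark 1.}
For tabular MDPs, the leading term improves the worst-case bound of \citet{du} by a factor $\sqrt S/\alpha$. At $\alpha=1$ it equals $\sqrt{dH^3K}$. For kernels, $\lambda$ does not depend on $K$. Hence for fixed $H,\alpha,B$ the regret is $\tO(\sqrt{\gamma K})$, the rate of kernel bandits \citep{valko}.

\emph{Proof sketch of Theorem~\ref{thm:ub}.}
Sorting samples by rank shows that $\min\{1,b\}$ has mean $\tO(\gamma/n)$ under the sampling policy, after $n$ samples. One function $b$ therefore serves all thresholds, which resolves difficulty (ii). Every regression target is fixed before its data are drawn, so difficulty (i) does not arise.

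$\Cover$ extends this guarantee to other policies. Its updates telescope to $\GM(J_{t,h}(s,a))\le A^{1/T}\GM(U_{t,h}(s))$. Since $\GM$ is concave, $U_h$ bounds the cost-discounted future uncertainty of \emph{every} policy. Yet $U_1(s_1)$ involves only on-policy quantities, and is small.

Finally, the costs resolve difficulty (iii). A supermartingale shows that $\pi^*$ has total cost at most one with high probability, so it is covered. The exponential budget keeps the loss of the exploring policies at $\tO(\eps_\ell)$, with no extra factor $H$. \hfill$\square$

\subsection{Regret Lower Bound}

Let $L=\min\{H,1/(1-\alpha)\}$, with $L=H$ when $\alpha=1$.

\begin{theorem}[Regret Lower Bound]\label{thm:lb}
Let $A\ge d\ge11$ and $K\ge dL/\alpha^{H-1}$. For every algorithm there is a linear MDP with $B=\sqrt d$ on which $\E[\cR(K)]=\Omega(\sqrt{dL^3K/\alpha^{H-1}})$.
\end{theorem}

\textbf{Remark 2.}
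In this range $(1-\alpha)(H-1)\le\log K$, so $L\le H\le L(1+\log K)$. The two theorems therefore match up to logarithms whenever $K\ge dH^{15}/\alpha^{H+1}$.

\emph{Lower Bound Analysis.}
The agent waits in a state that survives each step with probability $\alpha$, and CVaR puts all its weight on survival. Near the end, the agent chooses one of $\Omega(dL)$ step-action pairs, with $\Omega(L)$ reward at stake. The outcome is observed in only an $O(\alpha^{H-2})$ fraction of episodes, and the decisive failure then has probability about $\alpha/2$.

\section{Iterated CVaR RL with Best Policy Identification}

For BPI we run $\alg$ and return the Markov policy $\hat\pi^\ell$ of the last completed phase.

\begin{theorem}[Sample Complexity]\label{thm:bpi}
In a linear MDP, for $\eps\le H$, this policy is $\eps$-optimal with probability at least $1-\delta$ for a budget of
\[
K=\tO\Big(\frac{dH^3}{\alpha^{H-1}\eps^2}+\frac{dH^9}{\alpha^H\eps}\Big)
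\]
episodes. Conversely, let $A\ge d\ge11$, $B=\sqrt d$, $\eps\le L/16$ and $\delta<1/4$. Any algorithm with this guarantee needs a budget $K=\Omega(dL^3/(\alpha^{H-1}\eps^2))$.
\end{theorem}

\section{RL with General Coherent Risk}

We now replace CVaR by a law-invariant coherent risk measure $\rho$, applied to rewards. Such a measure is monotone, superadditive and positively homogeneous, and commutes with adding constants. We take it in the form given by the representation theorem of \citet{kusuoka}. If $X\in[0,H]$ has distribution function $F$, then
\begin{equation}\label{eq:kus}
\rho(X)=\rho[F]:=\inf_{\psi\in\Psi}\int_0^H\big(1-\psi(F(\theta))\big)d\theta .
\end{equation}
Here $\Psi$ is any nonempty family of concave nondecreasing functions on $[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. Put $\rho^+(X)=-\rho(-X)$, and define
\[
\Phi_1(p)=\sup_{\psi\in\Psi}\psi(p),\qquad \Phi_{n+1}(p)=\sup\{\rho^+(\Phi_n(Z)):Z\in[0,1],\ \E Z\le p\},\qquad\Phi=\Phi_{H-1}.
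\]
We set these functions to one for $p\ge1$. In words, $\Phi(p)$ is the largest weight the iterated criterion can give to an event of probability $p$. Let
\[
\omega(u)=\sum_{j\ge0}2^{-j}\Phi(4^ju),\qquad\omega_*(u)=\max_{j\ge0}2^{-j}\Phi(4^ju).
\]

\subsection{Algorithm $\algg$ and Regret Bounds}

In this section $\tau$ is the largest power of two not exceeding $1/K$, and $\lambda,\gamma,\zeta$ change accordingly. Algorithm $\algg$ keeps sets of active actions, initially all of $\cA$. Active actions have cost zero and the others have infinite cost. No proposal is ever rejected, so all played policies are Markov. At step $H$ they maximize $r_H$.

Phase $\ell\ge1$ has accuracy $\xi=4^{-\ell}$. It computes $\uQ_h\le\bar Q_h$, with maxima $\uV_h,\bar V_h$ over active actions. At step $H$ these are $r_H$ rounded down and up to the grid. For $h=H-1,\dots,1$, call $\Cover$ with accuracy $\xi$. The probe runs $\Band^+(\xi/2)$ at step $h$ for the chains $\ind\{\uV_{h+1}\le\theta\}$ and $\ind\{\bar V_{h+1}\le\theta\}$. It reports the larger of the two functions $b^+$ as $g_{t,h}$, and zero at other steps. At each $x$, take the two bands $(\hat p,\sigma)$ and $(\hat p',\sigma')$ from the round minimizing $g_{t,h}(x)$, and set
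\[
\uQ_h=r_h+\rho[\clip_{[0,1]}(\hat p+\sigma+\zeta)],\qquad\bar Q_h=r_h+\rho[\clip_{[0,1]}(\hat p'-\sigma'-\zeta)].
\]
Round these down and up, respectively, cap them at $H$, and raise $\bar Q_h$ to $\uQ_h$ if necessary. At the end of the phase, deactivate every action with $\bar Q_h(s,a)<\uV_h(s)$.

Formula~\eqref{eq:kus} is unchanged by sorting the values of $F$. The algorithm therefore runs in polynomial time whenever $\rho$ can be evaluated on finitely supported distributions in polynomial time.

\begin{theorem}[Upper Bound for Coherent Risk]\label{thm:gub}
In a linear MDP, for every $\rho$ of the form~\eqref{eq:kus}, with probability at least $1-\delta$, algorithm $\algg$ has regret $O(H^3K\,\omega(n_0/K))$, where $n_0=\tO(dH^6)$.
\end{theorem}

\begin{theorem}[Lower Bound for Coherent Risk]\label{thm:glb}
Let $N=\lfloor d/(4H\log(HK))\rfloor$ and suppose $8\le N\le\min\{A,K\}$. For every $\rho$ of the form~\eqref{eq:kus} and every algorithm, there is a linear MDP with $B=\sqrt d$ on which $\E[\cR(K)]=\Omega(K\,\omega_*(N/K))$.
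\end{theorem}

\textbf{Remark 3.}
The function $\omega$ is nondecreasing and satisfies $\omega(4u)\le2\omega(u)$. Also $\omega_*(u)\le\omega(u)\le O(\log K)\,\omega_*(u)$ for $u\ge1/K$. In the range of Theorem~\ref{thm:glb}, the minimax regret is therefore
\[
K\,\omega(d/K)
\]
up to factors polynomial in $H$ and logarithms. These factors do not depend on $\rho$. Appendix~\ref{app:ex} verifies the following cases.
\begin{center}
\begin{tabular}{ll}
\hline
One-step criterion & $\omega_*(u)$\\ \hline
CVaR at level $\alpha$ & $\Theta(\min\{1,\sqrt{u/\alpha^{H-1}}\})$\\
Worst mean over a $\chi^2$ ball of radius $\varrho$ & $\Theta(\min\{1,\sqrt{(1+\varrho)^{H-1}u}\})$\\
Worst mean over a KL ball of radius $\varrho>0$ & $\Theta_{H,\varrho}(1/\log(1/u))$ as $u\to0$\\
Essential infimum (Worst Path RL) & $1$\\ \hline
\end{tabular}
\end{center}
For CVaR, Theorem~\ref{thm:gub} gives $\tO(H^6\sqrt{dK/\alpha^{H-1}})$, with Markov policies and no additive term. If $\alpha\le1/2$, this is optimal up to logarithms throughout the range of Theorem~\ref{thm:lb}, because there $H\le1+\log_2K$.

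The hard instances are tabular. The second row is thus incompatible with the $\chi^2$ bound polynomial in $H$ stated by \citet{ghosh}. The last row shows that the constant regret of \citet{du} for Worst Path RL has no sublinear counterpart that is uniform over instances.

\section{Conclusion}

We determined the minimax regret of Iterated CVaR RL in linear MDPs up to logarithms for large $K$, and attained it in polynomial time. For all other law-invariant coherent risk measures we determined it up to further factors polynomial in $H$. Our results assume known features and rewards, a fixed initial state and finitely many actions. The lower bounds use transitions that depend on the step. We have not optimized the logarithmic factors or the additive term in Theorem~\ref{thm:ub}, and both are large. Removing that term, and allowing adversarial initial states, remain open.

\appendix
\section*{\centering Appendix}

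\section{Proofs for the Subroutines}\label{app:sub}

This section applies to both algorithms. We assume $K>2\gamma$ and $\tau\ge K^{-2}$, and check these conditions where the lemmas are used. The number of episodes in every call is deterministic. We analyze only calls that finish within $K$ episodes. We use freely that $C_0$ is large. Write $\vv(p)=\min\{p,1-p\}$.

\subsection{Concentration}

\begin{lemma}[Confidence Bands]\label{lem:band}
Consider a call to $\Band(\xi)$. Let $\cG$ be generated by the past and by all samples of the call, except the next states in spare batches.
\begin{enumerate}
\item[(a)] For each fixed $x$, there is a $\cG$-measurable event of probability at least $1-e^{-\iota/8}$ on which, for all $k$ and with $p=P_hf_k(x)$,
\begin{gather}
|\hat p_k-p|\le\sigma_k\le\sqrt{(\vv(p)+\tau)b}+b,\label{eq:band}\\
\E[(Y_k-p)^2\mid\cG]\le\sigma_k^2,\qquad|\E[Y_k-p\mid\cG]|\le\sigma_k/(2\sqrt T).\label{eq:spare}
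\end{gather}
\item[(b)] With probability at least $1-e^{-\iota/8}$, we have $\int\min\{1,b\}\,d\nu\le\xi$.
\end{enumerate}
The call uses $\tO(\gamma/\xi)$ episodes.
\end{lemma}

\begin{proof}
There are at most $\iota$ levels, which gives the episode count.

(a) Consider one of the two runs. Call $\kappa_j(z)$ \emph{correct} if $P_hf_k(z)\le2^{-j}$ for all $k\le\kappa_j(z)$. Let $\mathcal C_j$ be the event that, at each level $i\le j$, every point sampled at that level has correct rank $\kappa_i$. The event $\mathcal C_0$ always holds.

Condition on earlier levels and on the points $x_i$ of level $j$. Suppose $\mathcal C_j$ holds, and let $k\le\kappa_j(x)$. Each label used in~\eqref{eq:ridge} lies in $[0,1]$ and has mean at most $2^{-j}$. Hence
\begin{gather*}
\operatorname{Var}(y_k)\le2^{-j}\sum_i(\phi(x)^\top\Lambda^{-1}\phi(x_i))^2\le2^{-j}\lev,\\
|\E y_k-p|=\lambda|\phi(x)^\top\Lambda^{-1}\mu|\le B\sqrt{\lambda\,\lev}=\sqrt{\tau\,\lev/T}.
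\end{gather*}
Since $\tau\le2^{-j}$, the mean squared error is at most $\sigma_{(j)}^2/8$ and the bias is at most $\sigma_{(j)}/(4\sqrt T)$. By the inequalities of Chebyshev and Hoeffding, the median misses $p$ by more than $\sigma_{(j)}$ with probability at most $e^{-\iota/4}$.

Say that $x$ \emph{errs at level $j$} if $\mathcal C_j$ holds and such a miss occurs for some $k\le\kappa_j(x)$. This has probability at most $Ne^{-\iota/4}$. The same bound applies to a point sampled at level $j+1$, which is independent of earlier levels. If $\mathcal C_j$ holds and a point does not err at level $j$, then its rank $\kappa_{j+1}$ is correct, because the $f_k$ are ordered. So, outside an event of probability $(K+\iota)Ne^{-\iota/4}$, all the $\mathcal C_j$ hold and $x$ never errs. This event is $\cG$-measurable, as are all ranks and radii. On it we have~\eqref{eq:spare} and $|\hat p_k-p|\le\sigma_k$.

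Let $j$ be the level selected for $(k,x)$. If it is the final level, then $\sigma_k^2=16\tau\lev_j\le\tau b$. Otherwise $\hat p_k+\sigma_k>2^{-j-1}$, so $2^{-j}<2p+4\sigma_k$. Then $\sigma_k^2=16\cdot2^{-j}\lev_j\le pb+\sigma_kb$, which implies $\sigma_k\le\sqrt{pb}+b$. The second run gives the same bounds with $1-p$. A union bound over the two runs proves (a).

(b) Fix a run and a level, and condition on its rank function. Take $m$ independent samples, giving empty samples feature zero. For each sample, compute $\lev$ from the other $m-1$ samples. Sort the samples by decreasing rank. The matrix $\Lambda$ of each sample then includes all its predecessors. By Lemma~\ref{lem:ell}, the sum of $\min\{1,\lev\}$ over the samples is at most $2\gamma$.

By exchangeability, $m-1$ samples give $\E\int\min\{1,\lev\}\,d\nu\le2\gamma/m$. Adding samples can only decrease $\lev$, and a batch contains $\iota$ independent groups of $m$ samples. Markov's inequality now shows that $\int\min\{1,\lev\}\,d\nu\le4\gamma/m$ for the batch, except with probability $2^{-\iota}$. Summing over runs, levels and batches gives $\int\min\{1,b\}\,d\nu\le512\iota(\iota+1)\gamma/m\le\xi$.
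\end{proof}

For $\Band^+(\xi)$, put $\xi'=\frac18\min\{\xi,\xi^2/\tau\}$. A completed call has $\gamma/K\le\xi'$. On the events of Lemma~\ref{lem:band}, we therefore have
\begin{equation}\label{eq:plus}
\min\{1,\sigma_k\}\le\sqrt{pb^+}+b^+,\qquad\int b^+d\nu\le\xi'+\sqrt{\tau\xi'}\le\xi,\qquad\max\{\zeta,1/K\}\le\xi .
\end{equation}
The call uses $\tO(\gamma/\xi+\tau\gamma/\xi^2)$ episodes.

\begin{lemma}[Pooling]\label{lem:pool}
Fix a phase of $\alg$, a step $h$ and a pair $x$. Let $F^R$ be the distribution function of $R_{h+1}$ under $p_h(\cdot|x)$. With probability at least $1-e^{-\iota/16}$, the following hold for all $\theta$. First, $\bar F^R\ge F^R$. Second, if $g:=g^{(0)}_h(x)\le1/4$, then with $\beta=2g/M$,
\begin{equation}\label{eq:pooled}
\bar F^R-F^R\le\frac{12\iota^2}{\sqrt T}\Big(\sqrt{(\vv(F^R)+\tau)\beta}+\beta\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta$ and $\sigma$, put $p=F^R(\theta)$, and let $Y_t'$ be the clipped value in~\eqref{eq:pool}. Let $\cG_t$ be the $\sigma$-field of Lemma~\ref{lem:band} for round $t$ and step $h$. It contains all earlier rounds. Suppose that the event in part (a) of that lemma holds and $\sigma_t\le\sigma$. These conditions are $\cG_t$-measurable. Then $p$ lies in the clipping interval, at distance at least $\sqrt T\sigma$ from its ends. Therefore
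\[
|Y_t'-p|\le\min\{|Y_t-p|,3\sqrt T\sigma\},\qquad|Y_t'-Y_t|\le(|Y_t-p|-\sqrt T\sigma)^+\le\frac{(Y_t-p)^2}{4\sqrt T\sigma}.
\]
Let $\chi_t=(Y_t'-p)/(3\sqrt T\sigma)$ under these conditions, and $\chi_t=0$ otherwise. Then $|\chi_t|\le1$. By~\eqref{eq:spare}, its conditional mean is at most $1/(3T)$ in absolute value, and its conditional second moment is at most $1/(9T)$. Thus $\E[e^{\pm\chi_t}\mid\cG_t]\le e^{1/T}$, and $|\sum_t\chi_t|\le\iota$ except with probability $2e^{1-\iota}$. A union bound over rounds, thresholds and radii gives $\bar F^R\ge F^R$, and
\[
\bar F^R-F^R\le6\iota\sqrt T\sigma/|I_\sigma|\qquad\text{whenever }I_\sigma\ne\emptyset.
\]

Now let $g\le1/4$, and let $a$ be the fraction of rounds with $g_{t,h}(x)\le2g$. The calls were completed, so $g_{t,h}\ge\xi_0/(2H)\ge M/K\ge2^{-\iota}$. Hence $\log_2g\ge-a\iota+(1-a)\log_2(2g)$, which implies $a\ge1/\iota$. In these rounds $b_{t,h}(x)\le\beta$. By~\eqref{eq:band}, $\sigma_t$ is then at most the bracket in~\eqref{eq:pooled}. This bracket lies in $[2/K,1]$. Round it up to a power of two and use that value as $\sigma$.
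\end{proof}

We cannot take a union bound over all states. Instead, call $s$ \emph{bad at step $h$} if~\eqref{eq:band} or the conclusion of Lemma~\ref{lem:pool} fails at some $(s,a)$, in any call at step $h$ during the run. Other states are \emph{good}. At step $H$ all states are good.

\begin{lemma}[Bad States Are Rare]\label{lem:bad}
With probability at least $1-\delta/2$, the following event $\cE$ holds: Lemma~\ref{lem:band}(b) holds in every call, $s_1$ is good, and $p_h(\text{bad at step }h+1\mid x)\le\zeta$ for all $h$ and $x$.
\end{lemma}

\begin{proof}
There are at most $3HK^2$ applications of the preceding lemmas. So the first two claims together fail with probability at most $\delta/4$, and each fixed state is bad with probability at most $\delta\tau/(4HK)$.

Choose deterministic points $z_1,\dots,z_K$ as follows. With $\Lambda_i=\lambda I+\sum_{j\le i}\phi(z_j)\phi(z_j)^\top$, let $z_i$ attain at least half of $\sup_x\|\phi(x)\|^2_{\Lambda_{i-1}^{-1}}$. These suprema decrease with $i$. Since $K>2\gamma$, Lemma~\ref{lem:ell} gives $\sup_x\|\phi(x)\|^2_{\Lambda_K^{-1}}\le4\gamma/K$.

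Let $u_h(x)$ be the probability of moving from $x$ to a bad state. By Fubini's theorem and Markov's inequality, $\sum_{h,i}u_h(z_i)\le\tau$ except with probability $\delta/4$. Assumption~\ref{ass} applies to the realized bad set, so $u_h=\langle\phi,\mu\rangle$ with $\|\mu\|\le B$. Consequently
\[
u_h(x)^2\le\|\phi(x)\|^2_{\Lambda_K^{-1}}\|\mu\|^2_{\Lambda_K}\le\frac{4\gamma}K\Big(\lambda B^2+\sum_iu_h(z_i)^2\Big)\le\zeta^2.\qedhere
\]
\end{proof}

From now on we fix a run in $\cE$. The computed functions and the good sets are then fixed. Expectations refer to a new, independent trajectory.

\subsection{Coverage}

\begin{lemma}[Coverage Certificate]\label{lem:cover}
Suppose the probe satisfies $\sum_h\int g_{t,h}\,d\nu_{t,h}\le\xi$ in every round. Then the output of $\Cover$ satisfies $U_1(s_1)\le22\xi$, and
\begin{equation}\label{eq:cert}
U_h(s)\ge e^{-c_h(s,a)}\big(g_h(s,a)+P_hU_{h+1}(s,a)\big)\qquad\text{for all }h<H,\text{ good }s\text{ and all }a.
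\end{equation}
Apart from the probe, $\Cover$ uses $\tO(\gamma H^5/\xi+\tau\gamma H^8/\xi^2)$ episodes.
\end{lemma}

\begin{proof}
If all $J_{t,h}(s,a)$ are positive, then $\prod_tJ_{t,h}(s,a)/U_{t,h}(s)=\pi_{T+1,h}(a|s)/\pi_{1,h}(a|s)\le A$. Hence in all cases
\[
\GM(J_{t,h}(s,a))\le2^{1/H}\GM(U_{t,h}(s)).
\]
By construction $0\le U_{t,h}\le H-h$. At a good state,~\eqref{eq:band} thus gives $J_{t,h}\ge e^{-c_h}(g_{t,h}+P_hU_{t,h+1})$. The geometric mean is concave and positively homogeneous, hence superadditive. By Jensen's inequality,
\[
\GM(J_{t,h})\ge e^{-c_h}\big(g_h+P_h\GM(U_{t,h+1})\big).
\]
Combining the two displays and multiplying by $2^{(H-h-1)/H}\ge1$ proves~\eqref{eq:cert}.

Fix a round $t$. Let $u_h$ be the expectation of $U_{t,h}(s_h)$ times the indicator that the first $h-1$ proposals are accepted. At good states, the clipped term in $J_{t,h}$ is at most
\[
P_hU_{t,h+1}+2H\min\{1,\sigma\}\le(1+1/H)P_hU_{t,h+1}+2H^2b^+ ,
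\]
by~\eqref{eq:plus} and $2\sqrt{pb^+}\le p/H+Hb^+$. At bad states it is at most $H$. We have $\int P_hU_{t,h+1}\,d\nu_{t,h}=u_{h+1}$. Both $\int b^+d\nu_{t,h}$ and $\zeta$ are at most $\xi/H^3$. Therefore
\[
u_h\le(1+1/H)u_{h+1}+\int g_{t,h}\,d\nu_{t,h}+3\xi/H .
\]
It follows that $U_{t,1}(s_1)=u_1\le4e\xi$ and $U_1(s_1)\le22\xi$. The episode count follows because there are fewer than $TH$ calls to $\Band^+(\xi/H^3)$.
\end{proof}

All probes in this paper satisfy the hypothesis, by Lemma~\ref{lem:band}(b) and~\eqref{eq:plus}.

\section{Proofs for Iterated CVaR RL with Regret Minimization}

\subsection{Proof of Regret Upper Bound}

If $K<\gamma H^8/\alpha^H$, the first bound of Theorem~\ref{thm:ub} follows from $\cR(K)\le HK$. Assume otherwise. Then the conditions of Appendix~\ref{app:sub} hold, and
\begin{equation}\label{eq:range}
(1-\alpha)H\le H\log(1/\alpha)\le\log K .
\end{equation}
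In a completed phase,~\eqref{eq:plus} gives $\max\{\zeta,1/K\}\le\xi_1\le\eps_\ell$. In particular, at most $\iota$ phases begin.

Let $P_h^+f(x)=\max_{q\le p_h(\cdot|x)/\alpha}\int f\,dq$. This operator is monotone and sublinear, and commutes with adding constants. By~\eqref{eq:cvar}, $\cvar_hV-\cvar_hV'\le P_h^+(V-V')$. Each admissible $q$ satisfies $p_h=\alpha q+(1-\alpha)q'$ for some probability measure $q'$. Thus, for $f\ge0$,
\begin{equation}\label{eq:pplus}
P_hf\le P_h^+f\le\min\big\{P_hf/\alpha,\ P_hf+(1-\alpha)(\sup f-\inf f)\big\}.
\end{equation}

\subsubsection{Pessimism and Bellman Residual}

Let $V^\ell_h$ equal $\uV^\ell_h$ at good states and zero at bad states. Define
\[
D^\ell_h=V^*_h-V^\ell_h,\qquad\res^\ell_h=r_h+\cvar_hV^\ell_{h+1}-\uQ^\ell_h,\qquad\res^\ell_H=r_H-\uQ^\ell_H .
\]
Let $\Sigma_h(x)=1+\operatorname{Var}_{p_h(\cdot|x)}(V^*_{h+1})$. Within phase $\ell$, put
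\[
\eta=\frac{\eps_\ell}{\iota H^2},\qquad\Gamma_h=4Hg^{(0)}_h+\frac{9H^2}{\alpha^2}g^{(h)}_h,\qquad U=4HU^{(0)}+\frac{9H^2}{\alpha^2}\sum_{i=1}^{H-1}U^{(i)}.
\]
By Lemma~\ref{lem:cover} and the choice of $\xi_0,\xi_1$,
\begin{equation}\label{eq:U}
U_h\ge e^{-c_h^{\ell-1}}(\Gamma_h+P_hU_{h+1})\ \text{ at good states},\qquad3U_1(s_1)\le\alpha^{H-2}\eps_\ell .
\end{equation}
We have $\tilde U^\ell=\tilde U^{\ell-1}/4+3U$, and costs increase with $\ell$. Induction on $\ell$ gives
\begin{equation}\label{eq:Ut}
\tilde U^\ell_h\ge e^{-c_h^{\ell-1}}P_h\tilde U^\ell_{h+1}\ \text{ at good states},\qquad\tilde U^\ell_1(s_1)\le2\alpha^{H-2}\eps_\ell .
\end{equation}

\begin{lemma}[Residual]\label{lem:res}
After every completed phase, $D^\ell\ge0$ everywhere and $\res^\ell\ge0$ at good states. For $h<H$, at good states,
\[
\res^\ell_h\le\eta\Sigma_h+\frac{P_hD^{\ell-1}_{h+1}}{4H}+\Gamma_h+\frac1K+\frac{2H\zeta}\alpha .
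\]
\end{lemma}

\begin{proof}
Fix $x$ with a good state. Let $F$ and $F^*$ be the distribution functions of $\uV^\ell_{h+1}$ and $V^*_{h+1}$ under $p_h(\cdot|x)$. Since $\uV^\ell\ge R$, Step 2 estimates $G=F^R-F$. By Lemmas~\ref{lem:band} and~\ref{lem:pool}, $\bar F\ge F+\zeta$. So $\bar F$ dominates the distribution function of $V^\ell_{h+1}$, and the new candidate for $\uQ^\ell_h$ is at most $r_h+\cvar_hV^\ell_{h+1}$. The old value $\uQ^{\ell-1}_h$ obeys the same bound, by induction on $\ell$ and $V^{\ell-1}\le V^\ell$. Thus $\res^\ell\ge0$. Backward induction on $h$ now gives $V^\ell\le V^*$.

If $g^{(0)}_h(x)>1/4$, then $\res^\ell_h\le H\le\Gamma_h$. Otherwise we may use~\eqref{eq:pooled}. The distribution function of $V^\ell_{h+1}$ dominates both $F$ and $F^*$. With $I=\{\theta\in[0,H):F^*(\theta)<\alpha\}$, formula~\eqref{eq:cvar} gives
\begin{equation}\label{eq:split}
\res^\ell_h\le\frac1K+\frac1\alpha\int_I(\bar F-F)\le\frac1K+\frac{H\zeta}\alpha+\frac1\alpha\int_I(\bar F^R-F^R)+\frac2\alpha\int_0^H\Big(\sqrt{Gb^+_\theta}+b^+_\theta\Big).
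\end{equation}
At good states $R\le\uV^\ell\le V^*$. Hence both $\int G$ and $\int|F^R-F^*|$ are at most $z:=P_hD^{\ell-1}_{h+1}+H\zeta$.

For the last term of~\eqref{eq:split}, use $\frac2\alpha(\sqrt{Gb^+}+b^+)\le\frac G{8H}+\frac{9Hb^+}{\alpha^2}$. The smallest $g_{t,h}(x)$ is at most the geometric mean. So this term is at most $z/(8H)+9H^2g_h^{(h)}/\alpha^2$.

For the remaining integral, we first show that
\begin{equation}\label{eq:l21}
\int_I\big(\sqrt{\vv(F^*)}+\sqrt\tau\big)\le\iota\sqrt{\alpha\Sigma_h}.
\end{equation}
We have $H\sqrt\tau\le\sqrt\alpha$. If $\alpha<1/2$, then $\int_I\sqrt{\vv(F^*)}\le H\sqrt\alpha$, and $H\le\log_2K$ by~\eqref{eq:range}. If $\alpha\ge1/2$, Chebyshev's inequality gives $\sqrt{\vv(F^*(\theta))}\le\sqrt{\Sigma_h}\min\{1,1/|\theta-P_hV^*_{h+1}|\}$. The integral of this bound is at most $2\sqrt{\Sigma_h}(1+\log H)$. This proves~\eqref{eq:l21}.

Now use~\eqref{eq:pooled}, the inequality $\vv(F^R)\le\vv(F^*)+|F^R-F^*|$, and Cauchy--Schwarz. Then apply AM--GM with $T\ge H$:
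\begin{align*}
\frac1\alpha\int_I(\bar F^R-F^R)&\le12\iota^3\sqrt{\frac{\Sigma_h\beta}{\alpha T}}+\frac{12\iota^2}{\alpha\sqrt T}\big(\sqrt{Hz\beta}+H\beta\big)\\
&\le\eta\Sigma_h+\frac{36\iota^7H\beta}{\alpha\eps_\ell}+\frac z{8H}+\frac{300\iota^4H\beta}{\alpha^2}
\ \le\ \eta\Sigma_h+\frac z{8H}+4Hg_h^{(0)}.
\end{align*}
The last step uses $\beta=2g^{(0)}_h/M$. Substituting in~\eqref{eq:split} completes the proof.
\end{proof}

\subsubsection{Width and Cost of the Optimal Policy}

Write $x^*=(s,\pi^*_h(s))$. Define $w^\ell_h(s)=H$ at bad states. At good states, define
\[
w^\ell_H(s)=\res^\ell_H(x^*),\qquad w^\ell_h(s)=\res^\ell_h(x^*)+P_h^+w^\ell_{h+1}(x^*).
\]
Then $0\le w^\ell\le H^2+H$. At good states, the Bellman equation and backward induction give
\begin{equation}\label{eq:Dw}
D^\ell_h(s)+\Delta^\ell_h(x^*)\le\res^\ell_h(x^*)+P^+_hD^\ell_{h+1}(x^*)\le w^\ell_h(s),
\end{equation}
where the $P^+$ term is absent at $h=H$. In particular $D^\ell\le w^\ell$ everywhere.

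A \emph{stopped optimal trajectory} starts at any good state and step, and follows $\pi^*$. It stops on reaching a bad state or step $H$. Sums along it exclude the stopping step.

\begin{lemma}[Width and Cost]\label{lem:width}
After every completed phase $\ell$:
\begin{enumerate}
\item[(a)] $w^\ell\le W^\ell$ at good states;
\item[(b)] along any stopped optimal trajectory, $\sum_h\Delta^\ell_h/W^\ell_h\le6\iota$ with probability at least $1-e^{-\iota}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\ell$. For $\ell=0$, set $W^0=2H$. Both claims hold because $\res^0\le1$ and $\Delta^0=0$.

(a) Let $U^*_h(s)$ be the expected sum of $\Gamma$ along the stopped optimal trajectory from $(h,s)$, and zero at bad states. By (b) for earlier phases, the total cost $c^{\ell-1}$ of this trajectory exceeds one with probability at most $\iota e^{-\iota}$. Iterating~\eqref{eq:U} shows that $U_h(s)$ bounds the expected cost-discounted sum of $\Gamma$. Since $\Gamma_h\le13H^2/\alpha^2$, we get $U_h^*\le eU_h+13\iota e^{-\iota}H^3/\alpha^2$. Hence
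\begin{equation}\label{eq:Ustar}
\alpha^{h+1-H}U^*_h\le3\alpha^{h+1-H}U_h+\eps_\ell/4 .
\end{equation}

Next let $Z_h=H^2-(V_h^*)^2+(H-h)(2H+(1-\alpha)H^2)$. From $V^*_h(s)\le1+P_hV^*_{h+1}(x^*)$ we obtain $\Sigma_h\le P_h(V^*_{h+1})^2-(V^*_h)^2+2H$ at $x^*$. With~\eqref{eq:pplus} and~\eqref{eq:range}, this gives
\begin{equation}\label{eq:Z}
\Sigma_h(x^*)+P_h^+Z_{h+1}(x^*)\le Z_h(s),\qquad0\le\eta Z_h\le\eps_\ell/2 .
\end{equation}
We claim that, at good states,
\begin{equation}\label{eq:wind}
w^\ell_h\le\eta Z_h+\frac{H-h}{4H}w^{\ell-1}_h+\alpha^{h+1-H}U^*_h+\frac{(H-h+1)\eps_\ell}{4H}.
\end{equation}
At $h=H$ this holds because $w^\ell_H\le1/K$. Suppose it holds at $h+1$. After adding $H\ind\{\text{bad}\}$ to its right side, it holds at all states. Apply $P^+_h$ and add the bound of Lemma~\ref{lem:res}. The resulting terms are controlled by~\eqref{eq:Z} and by
\begin{gather*}
P_hD^{\ell-1}_{h+1}\le P^+_hw^{\ell-1}_{h+1}\le w^{\ell-1}_h,\qquad\Gamma_h+\alpha^{h+2-H}P^+_hU^*_{h+1}\le\alpha^{h+1-H}U^*_h,\\
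1/K+3H\zeta/\alpha\le4H\xi_1/\alpha\le\eps_\ell/(4H).
\end{gather*}
This proves~\eqref{eq:wind}. Combining it with~\eqref{eq:Ustar} and~\eqref{eq:Z} yields
\[
w^\ell_h\le\eps_\ell+W^{\ell-1}_h/4+3\alpha^{h+1-H}U_h=W^\ell_h .
\]

(b) Drop the index $\ell$ and put $X_h=2w_h-D_h+\eps_\ell$. Then $\max\{w_h,\eps_\ell\}\le X_h\le5H^2$, and $X_h\le3W_h$ at good states. By~\eqref{eq:pplus} and~\eqref{eq:Dw}, at $x^*$ for a good state,
\begin{align*}
P_hX_{h+1}&\le2P_h^+w_{h+1}-\alpha P_h^+D_{h+1}+\eps_\ell\\
&\le2(w_h-\res_h)-\alpha(D_h+\Delta_h-\res_h)+\eps_\ell\\
&\le X_h-\Delta_h+(1-\alpha)(D_h+\Delta_h)\ \le\ X_h\exp\Big(1-\alpha-\frac{\Delta_h}{3W_h}\Big).
\end{align*}
So $X_h\exp(\sum_{i<h}[\Delta_i/(3W_i)-(1-\alpha)])$ is a supermartingale along the stopped trajectory. By~\eqref{eq:range},
\[
\E\exp\Big(\sum_h\frac{\Delta_h}{3W_h}\Big)\le\frac{5H^2K}{\eps_\ell}\le e^\iota .
\]
Markov's inequality proves (b).
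\end{proof}

By part (a) and~\eqref{eq:Ut},
\begin{equation}\label{eq:root}
V^*_1(s_1)-V^\ell_1(s_1)\le W^\ell_1(s_1)\le4\eps_\ell .
\end{equation}

\begin{lemma}[Loss of Exploration]\label{lem:beh}
Every behavior policy of phase $\ell+1$ has suboptimality at most $28\iota^2\eps_\ell$, on average over its budget and seeds.
\end{lemma}

\begin{proof}
The case $\ell=0$ is trivial. Otherwise fix the budget and seeds, which determine a policy $\pi$. Let $\E^+$ be the composition of the operators $P^+_h$ along $\pi$, acting on functions of the trajectory. It is monotone and sublinear. By~\eqref{eq:pplus}, $\E^+f\le\alpha^{1-h}\E f$ if $f\ge0$ depends only on $s_1,\dots,s_h$.

At a good state, $\res^\ell\ge0$ gives $V^\ell_h-V^\pi_h\le\Delta^\ell_h+P^+_h(V^\ell_{h+1}-V^\pi_{h+1})$. At a bad state or at step $H$, the left side is at most zero. Fallback actions have $\Delta^\ell=0$. Let $I_h$ indicate that $s_1,\dots,s_h$ are good and the first $h$ proposals are accepted. Put $c'=c^\ell-c^{\ell-1}$. On every trajectory $\sum_hI_hc'_h\le\Theta$. Therefore
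\[
V^\ell_1(s_1)-V^\pi_1(s_1)\le\E^+\sum_{h<H}I_h\Delta^\ell_h\le6\iota^2\Big(2\eps_\ell\Theta+\alpha^{2-H}\,\E\sum_{h<H}I_hc'_h\tilde U^\ell_h\Big).
\]

Now average over the budget and seeds. Let $m_h$ be the expectation of $\tilde U^\ell_h(s_h)$ times the indicator that $s_1,\dots,s_h$ are good and the first $h-1$ proposals are accepted. Condition on this event, on $s_h$, and on the proposal. The contribution to $\E[I_hc'_h\tilde U^\ell_h]$ is
\[
e^{-c^\ell_h}c'_h\tilde U^\ell_h\le(1-e^{-c'_h})\tilde U^\ell_h .
\]
By~\eqref{eq:Ut}, the contribution to $m_{h+1}$ is at most $e^{-c^\ell_h}P_h\tilde U^\ell_{h+1}\le e^{-c'_h}\tilde U^\ell_h$. Hence $\E[I_hc'_h\tilde U^\ell_h]\le m_h-m_{h+1}$. The sum telescopes to at most $\tilde U^\ell_1(s_1)\le2\alpha^{H-2}\eps_\ell$. Since $\E\Theta=1$, adding~\eqref{eq:root} proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ub}}

The probes of Step 1 use $\tO(T\gamma HM/\xi_0)$ episodes. By Lemma~\ref{lem:cover} and $\xi_1\le\xi_0$, the rest of the phase uses $H\cdot\tO(\gamma H^5/\xi_1+\tau\gamma H^8/\xi_1^2)$ episodes. Since $\tau\le\alpha^{H+1}/H^{12}$, phase $\ell$ has length
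\begin{equation}\label{eq:len}
n_\ell\le\frac{a_1}{\eps_\ell^2}+\frac{a_2}{\eps_\ell},\qquad a_1=\tO\Big(\frac{\gamma H^3}{\alpha^{H-1}}\Big),\quad a_2=\tO\Big(\frac{\gamma H^9}{\alpha^H}\Big).
\end{equation}
In particular $\eps_\ell\min\{K,n_\ell\}\le\sqrt{a_1K}+a_2$.

Let $\mathsf r_k\in[0,H]$ be the regret of episode $k$, and let $\bar{\mathsf r}_k$ be its conditional mean given earlier episodes. This mean is an integral over the budget and seeds, and Lemma~\ref{lem:beh} bounds it on $\cE$. Thus $\sum_k\bar{\mathsf r}_k\le56\iota^3(\sqrt{a_1K}+a_2)$ on $\cE$, including the unfinished last phase.

Since $e^u\le1+2u$ on $[0,1]$, the process $\exp(\sum_k(\mathsf r_k-2\bar{\mathsf r}_k)/H)$ is a supermartingale. Hence $\cR(K)\le2\sum_k\bar{\mathsf r}_k+H\log(2/\delta)$ with probability at least $1-\delta/2$. This proves the first bound.

In a linear MDP, either $K<\alpha^{-H}$ and the second bound is trivial, or $\gamma=\tO(d)$. \hfill$\square$

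\subsection{Proof of Regret Lower Bound}\label{app:lb}

Let $n=\max\{1,\lfloor L/2\rfloor\}$, so that $L/4\le n\le H/2$. We have $\alpha^{-(2n-2)}\le e$. For $\alpha<1$ this follows from $2n-2\le L-1\le\alpha/(1-\alpha)$.

There are three states: the initial waiting state $s_1$, and absorbing states $s_+$ and $s_-$. The reward is one at $s_+$ during the last $n$ steps, and zero otherwise. At $s_1$, action $0$ \emph{waits}: it stays with probability $\alpha$ and otherwise moves to $s_+$.

An \emph{arm} is a pair $(h,a)$ with $H-2n<h\le H-n$ and $1\le a\le d-3$. There are $N=n(d-3)\ge8$ arms. Playing an arm at $s_1$ leads to $s_-$ with probability $\alpha/2$, and otherwise to $s_+$. For one special arm, this probability is $\alpha(1/2-\Delta)$, where $0<\Delta\le1/2$. At other steps all actions wait. Extra actions copy action $0$. One-hot features for $s_+$, $s_-$ and the $d-2$ distinct actions at $s_1$ satisfy Assumption~\ref{ass} with $B=\sqrt d$.

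A policy selects the first arm that it would play along the history that stays at $s_1$, if there is one. This choice determines the law of the state sequence. Waiting before that arm leaves the value unchanged, because the worst $\alpha$-fraction of successors is $s_1$. So the special arm has value $n(1/2+\Delta)$, other arms have value $n/2$, and selecting no arm has value zero.

Making an arm special changes the law of the state sequence only when that arm is selected. The KL divergence is then
\[
\alpha^{h-1}\mathrm{kl}\big(\alpha(\tfrac12-\Delta),\tfrac\alpha2\big)\le4\alpha^h\Delta^2\le4e\alpha^{H-1}\Delta^2,
\]
using $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$. Lemma~\ref{lem:needle} therefore applies if
\begin{equation}\label{eq:lbcond}
K\le N/(128e\,\alpha^{H-1}\Delta^2).
\end{equation}
Choose $\Delta$ to give equality. The hypothesis on $K$ ensures $\Delta\le1/2$. For some special arm, the expected regret is at least $Kn\Delta/8=\Omega(\sqrt{dL^3K/\alpha^{H-1}})$. \hfill$\square$

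\section{Proofs for Iterated CVaR RL with Best Policy Identification}

Since $\res^\ell\ge0$ at good states, backward induction gives $V^{\hat\pi^\ell}\ge V^\ell$. By~\eqref{eq:root}, the policy $\hat\pi^\ell$ is $4\eps_\ell$-optimal on $\cE$. Summing~\eqref{eq:len} up to the first $\ell$ with $4\eps_\ell\le\eps$ gives the stated budget.

For the lower bound, use the instances of Appendix~\ref{app:lb} with $\Delta=2\eps/n\le1/2$. An $\eps$-optimal policy must select the special arm. If~\eqref{eq:lbcond} holds, Lemma~\ref{lem:needle} shows that the algorithm fails with probability at least $1/4$ on some instance. Hence $K=\Omega(dL^3/(\alpha^{H-1}\eps^2))$. This proves Theorem~\ref{thm:bpi}. \hfill$\square$

\section{Proofs for RL with General Coherent Risk}

Let $\rho_h^+$ denote $\rho^+$ under $p_h(\cdot|x)$, and let $\E_\pi^+$ be the composition of these operators along a policy $\pi$. They are monotone and sublinear, and $\rho(X)-\rho(X')\le\rho^+(X-X')$.

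The functions $\Phi_n(p)$ are nondecreasing in $p$. They are also nondecreasing in $n$, as a constant $Z$ shows. Let $Z\ge0$ be a bounded function of $s_i$, where $i<H$. Applying the definition of $\Phi_{n+1}$ backward to the conditional expectations of $\min\{1,Z\}$ gives
\begin{equation}\label{eq:amp}
\E^+_\pi[\Phi_1(Z)]\le\Phi_i(\E_\pi Z)\le\Phi(\E_\pi Z).
\end{equation}

\subsection{Proof of Regret Upper Bound}

Let $\omega_1(u)=\sum_{j\ge0}2^{-j}\Phi_1(4^ju)$. Note that $\omega_1(u)\ge u$ on $[0,1]$.

\begin{lemma}[Local Error]\label{lem:local}
Let $F,F'\in[0,1]$ and $u\in(0,1]$ satisfy $|F'-F|\le2\sqrt{Fu}+2u$. Then $|\psi(F')-\psi(F)|\le82\,\omega_1(u)$ for every $\psi\in\Psi$.
\end{lemma}

\begin{proof}
If $F\le64u$, then $F,F'\le82u$. Concavity bounds the difference by $82\psi(u)$. Otherwise $|F'-F|\le3\sqrt{Fu}\le F/2$. On $[F/2,1]$, the slope of $\psi$ is at most $2\psi(F)/F$. So the difference is at most $6\psi(F)\sqrt{u/F}$. For the $j$ with $4^{j-1}u<F\le4^ju$, this is at most $12\cdot2^{-j}\Phi_1(4^ju)$.
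\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gub}]
We take $n_0\ge2\gamma$, so the claim is trivial if $K\le2\gamma$. Otherwise Appendix~\ref{app:sub} applies. Work on $\cE$, and consider a completed phase. By~\eqref{eq:plus}, $\max\{\zeta,1/K\}\le\xi/H^3$.

At good states, $\uQ_h\le Q^*_h\le\bar Q_h$, and the action of $\pi^*$ stays active. This follows by induction on the phase and backward induction on $h$. Indeed, $\uV_{h+1}\le V^*_{h+1}\le\bar V_{h+1}$ outside a set of probability $\zeta$. The two bands therefore enclose the distribution function of $V^*_{h+1}$, and $\rho[F]$ is nonincreasing in $F$.

Let $g_h$ be the score returned by the call for step $h$. At good states, put $u_h=\min\{1,g_h+\xi\}$, and let $W_h(s)$ be the largest value of $\bar Q_h-\uQ_h$ over the actions active during the phase. At bad states, put $u_h=1$ and $W_h=H$. Let $a_h(s)$ be a maximizing action, or any active action at a bad state.

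By~\eqref{eq:plus}, at good states each band is within $2\sqrt{Fu_h}+2u_h$ of the distribution function $F$ that it estimates. Also $\bar V_h-\uV_h\le W_h$. Lemma~\ref{lem:local} gives, at all states,
\begin{equation}\label{eq:grec}
W_h(s)\le166H\,\omega_1\big(u_h(s,a_h(s))\big)+\rho^+_hW_{h+1}(s,a_h(s)),\qquad W_H\le1/K .
\end{equation}
Here the rounding error was absorbed using $\omega_1(u_h)\ge1/K$.

For any policy $\pi'$ using active actions, Lemma~\ref{lem:cover} gives $\E_{\pi'}u_i\le22\xi+\xi+H\zeta\le24\xi$. Apply~\eqref{eq:amp} to each term of the uniformly convergent series $\omega_1$. This yields
\[
\E^+_{\pi'}[\omega_1(u_i)]\le\omega(24\xi)\le8\omega(\xi).
\]
Let $\pi$ be a policy played in the next phase. Let $\pi'$ follow $\pi$ before step $h$, and play $a_i(\cdot)$ from step $h$ onward. Unrolling~\eqref{eq:grec} gives $\E^+_\pi[W_h(s_h)]=O(H^2\omega(\xi))$.

An action that survives at a good state satisfies $V^*_h-Q^*_h\le(\bar V_h-\uV_h)+(\bar Q_h-\uQ_h)\le2W_h$. At bad states, $V^*_h-Q^*_h\le2W_h$ holds trivially. Therefore
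\[
V^*_1(s_1)-V^\pi_1(s_1)\le\sum_{h<H}\E^+_\pi[V^*_h(s_h)-Q^*_h(x_h)]=O(H^3\omega(\xi)).
\]

By Lemma~\ref{lem:cover} and $\tau\le1/K$, at most $n_04^\ell$ episodes are played in phase $\ell$, for some $n_0=\tO(dH^6)$. Each has regret $O(H^3\omega(4^{1-\ell}))$, which is also true for $\ell=1$. Let $\ell_*$ be the first $\ell\ge1$ with $n_04^\ell\ge K$. The phases from $\ell_*$ onward contribute $O(H^3K\omega(4n_0/K))$. Since $\omega(4u)\le2\omega(u)$, the earlier phases are bounded by a geometric series of the same order.
\end{proof}

\subsection{Proof of Regret Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:glb}]
Fix $p\in[N/K,1]$. Let $\mathcal Z$ consist of the powers $(1+1/H)^{-i}$, $i\ge0$, down to the first one below $1/(HK)$. Then $|\mathcal Z|\le3H\log(HK)$.

Define a Markov chain $z_1,\dots,z_{H-1}$ on $\mathcal Z$. Let $z_1$ be $p$ rounded up to $\mathcal Z$. Given $z_h=z$, choose a random variable $Z\in[0,1]$ with
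\[
\E Z\le z,\qquad\rho^+(\Phi_{H-h-1}(Z))\ge(1-1/H)\Phi_{H-h}(z),
\]
and let $z_{h+1}$ be $Z$ rounded up. Rounding sends $z$ to at most $(1+1/H)z+p/H$. With $\E^+$ the nested operator of this chain, we obtain
\[
\E z_{H-1}\le5p,\qquad\E^+[\Phi_1(z_{H-1})]\ge\Phi(p)/e .
\]

In the MDP, the first action selects one of $N$ copies of the chain, and later actions have no effect. At step $H-1$, copy $a$ moves to a failure state with probability $y_az_{H-1}$, and otherwise to a success state. Here $y_a\in[0,1/2]$. The only reward is one, for success at step $H$. Use one-hot features for the pairs (chain state, copy) and the two final states. The pair $(s_1,a)$ has the feature of $(z_1,a)$, and extra actions copy the first. This needs $N|\mathcal Z|+2\le d$ coordinates.

Copy $a$ has value $1-f(y_a)$, where $f(y)=\E^+[\Phi_1(yz_{H-1})]$. We have $f(0)=0$. Concavity of each $\psi$ gives $f(1/2)\ge\Phi(p)/(2e)$. Let $n=\lceil\sqrt{640pK/N}\rceil$ and $v_i=i^2/(2n^2)$. For some $1\le i\le n$,
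\[
f(v_i)-f(v_{i-1})\ge\Phi(p)/(2en).
\]
Give one special copy the parameter $v_{i-1}$, and all the others $v_i$. Making a copy special changes its trajectory law by KL divergence
\[
\E\,\mathrm{kl}(v_{i-1}z_{H-1},v_iz_{H-1})\le\frac{2(v_i-v_{i-1})^2}{v_i}\,\E z_{H-1}\le\frac{20p}{n^2}\le\frac N{32K}.
\]
By Lemma~\ref{lem:needle}, some instance has expected regret $\Omega(K\Phi(p)\sqrt{N/(pK)})$. Take $p=\min\{1,4^jN/K\}$ for the best $j$.
\end{proof}

\subsection{Examples}\label{app:ex}

For CVaR, $\Phi_n(p)=\min\{1,p/\alpha^n\}$. The upper bound follows from~\eqref{eq:pplus}. For the lower bound, take $Z=\min\{1,p/\alpha\}$ with probability $\alpha$, and $Z=0$ otherwise.

For the $\chi^2$ ball, Cauchy--Schwarz gives $\rho^+(X)\le\sqrt{(1+\varrho)\E X^2}$. Hence $\Phi_n(p)\le\sqrt{(1+\varrho)^np}$. The ball contains every $q$ with density at most $1+\varrho$. So $\Phi_n$ is at least its value for CVaR at level $1/(1+\varrho)$. These two bounds give the same order for $\omega_*$.

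For the KL ball, $\rho^+(X)\le(\varrho+\log\E e^{tX})/t$ for all $t>0$. By induction, $\Phi_n(p)\le(n\varrho+\log(1+pe^t))/t$. Take $t=\log(1/p)$ for the upper bound. Mixing the nominal law with its conditioning on the event gives $\Phi_1(p)\ge\min\{1,\varrho/\log(1/p)\}$. Thus both $\omega$ and $\omega_*$ have the stated order.

For the essential infimum, $\Phi_1(p)=1$ for all $p>0$.

\section{Technical Tools}

\begin{lemma}[Elliptical Potential; \citealp{abbasi}]\label{lem:ell}
Let $\phi_1,\dots,\phi_n$, $n\le K$, be features or zero vectors, and let $\Lambda_i=\lambda I+\sum_{j\le i}\phi_j\phi_j^\top$. Then $\sum_i\min\{1,\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}\}\le2\gamma$.
\end{lemma}

\begin{proof}
Use $\min\{1,u\}\le2\log(1+u)$. The logarithms telescope to $\log\det(I+\lambda^{-1}[\langle\phi_i,\phi_j\rangle]_{i,j})\le\gamma$.
\end{proof}

The last lemma is the standard change-of-measure argument for bandits.

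\begin{lemma}[One Special Arm]\label{lem:needle}
An algorithm makes at most $K$ pulls among $N\ge8$ arms and recommends at most one arm. Each pull returns an independent observation from the law of that arm. Model $a$ differs from a base model only in the law of arm $a$, with $\mathrm{KL}(\text{new}\,\|\,\text{base})\le N/(32K)$. Then for some $a$, with probability at least $1/4$ in model $a$, arm $a$ is pulled at most $K/2$ times and is not recommended.
\end{lemma}

\begin{proof}
Let $\mathcal F_a$ be the event that arm $a$ is pulled at most $4K/N$ times and is not recommended. At least $3N/4-1\ge N/2$ of these events always occur. So some $\mathcal F_a$ has probability at least $1/2$ in the base model.

Draw all observations in advance. Of the observations of arm $a$, the event $\mathcal F_a$ depends only on the first $\lfloor4K/N\rfloor$. The laws of the relevant variables in the two models therefore have KL divergence at most $1/8$. By Pinsker's inequality, the probability of $\mathcal F_a$ changes by at most $1/4$.
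\end{proof}

\end{document}
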